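# On the Critical Windows for Robust Adaptable 2-Colorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph of average degree $d$ with uniformly random red/blue edges stops being adaptably 2-colorable at $d=2$. Snow proved that it is colorable with high probability whenever $2-d\gg n^{-1/3}$. If an adversary colors the edges, the threshold is instead $d=1$. We determine the asymptotic distribution of the number of edges that an adversary must recolor in the random coloring to destroy colorability, for all $d<2$ with $d-1\gg n^{-1/3}$.

For each fixed $j\ge1$, colorability survives every recoloring of at most $j$ edges with high probability if and only if $2-d\gg n^{-1/(j+3)}$. Thus a single recoloring moves the exponent from $1/3$ to $1/4$. Inside each of these windows we find the limiting probability, which is an explicit integral against an inverse Gaussian density. For fixed $1<d<2$, the number of recolorings needed is $(\log n-2\log\log n)/\log\frac d{2-d}$, up to an error that is bounded in probability.

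## 1 Introduction

Let $G=(V,E)$ be a graph and let $c:E\to\{red,blue\}$ be any edge coloring. A red/blue coloring of the vertices is *adapted* to $c$ if no edge has the same color as both of its ends. When such a vertex coloring exists, $(G,c)$ is *adaptably 2-colorable*. The *adaptable chromatic number* $\chi_a(G)$ is at most $2$ exactly when this holds for every $c$.

**Definition 1.** The pair $(G,c)\sim\mathcal G(n,p,2)$ is obtained by sampling $G$ from $\mathcal G(n,p)$ and coloring its edges red or blue by independent fair coins.

We abbreviate "with probability tending to $1$ as $n\to\infty$" to *w.h.p.* Snow [Sno26] compares two thresholds. Against a worst-case edge coloring, colorability is lost at $p=1/n$. Against the random coloring it lasts until $p=2/n$. Between these values, then, the random edge coloring is good although bad ones exist. We ask how far away the nearest bad one is.

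**Definition 2.** The *recoloring distance* $\rho=\rho(G,c)$ is the least number of edges on which $c$ differs from a coloring $c'$ such that $(G,c')$ is not adaptably 2-colorable. If there is no such $c'$, then $\rho=\infty$.

The random model asks whether $\rho>0$, and the adversarial model asks whether $\rho=\infty$. The distribution of $\rho$ tells us exactly how far the colorability theorems for the first model can be strengthened toward the second.

### 1.1 Related Work

#### Adaptable Coloring

Hell and Zhu [HZ08] introduced $\chi_a$ and showed that a connected graph has $\chi_a\le2$ exactly when it can be made bipartite by deleting at most one edge. Snow [Sno26, Theorems 1.3, 1.4 and 1.6] located the threshold in $\mathcal G(n,p,2)$ and bounded its window. For $\lambda_n\to\infty$ with $\lambda_n\ll n^{1/3}$, w.h.p. $\rho>0$ at $np=2(1-\lambda_nn^{-1/3})$, and w.h.p. $\rho=0$ at $np=2(1+\lambda_nn^{-1/3})$. The alternating bicycles and unicycles that we use come from that paper, and the search in Section 5 is a version of its neighborhood search. We know of no earlier study of the positive values of $\rho$.

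#### Thresholds and Critical Windows

Adaptable 2-coloring is a special case of 2-SAT, where counting bicycles goes back to Chvátal and Reed [CR92]. Bollobás, Borgs, Chayes, Kim and Wilson [BBC+01] showed that the window for random 2-SAT has width $n^{-1/3}$. They also computed the mean size of the spine, whose analog appears in Section 5. Dovgal [Dov19] studied the first contradictory components. Ravelomanana [Rav26] recently obtained the limiting satisfiability probability and the law of the spine inside the window. The windows in the present paper lie far below that one.

#### Resilience and Cheap Subgraphs

The parameter $\rho$ is a global resilience in the sense of Sudakov and Vu [SV08], with recoloring as the allowed operation. The opposite question, of how much it costs to repair an unsatisfiable random formula, was studied by Coppersmith, Gamarnik, Hajiaghayi and Sorkin [CGHS04].

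Computing $\rho$ amounts to finding a cheapest subgraph of a certain shape. Logarithmic growth with Gumbel-type fluctuations is familiar for cheapest paths [BHH17], and Poisson approximation has been applied to cheapest copies of a fixed graph [FPS18]. Our subgraphs have unbounded size, and for a fixed budget their number is not asymptotically Poisson.

### 1.2 Results

Let $W$ have the inverse Gaussian density
$$\frac1{\sqrt{4\pi w^3}}\exp\Big(-\frac{(w-1)^2}{4w}\Big),\qquad w>0.$$
Equivalently, $\mathbb E[e^{-sW}]=\exp\big(\frac12(1-\sqrt{1+4s})\big)$, so $\mathbb E[W]=1$ and $\mathbb E[W^2]=3$. For $j\ge1$ put
$$Q_j(w)=w^2+2(j-1)w+\binom j2,\qquad\text{so that}\qquad \mathbb E[Q_j(W)]=\binom{j+2}2 .$$

Our first result gives every fixed budget its own critical window.

**Theorem 1.1.** *Fix an integer $j\ge1$ and a real $\lambda>0$. In $\mathcal G(n,p,2)$ with $p=2(1-\lambda n^{-1/(j+3)})/n$,*
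$$\lim_{n\to\infty}\mathbb P[\rho>j]=\mathbb E\Big[\exp\Big(-\frac{Q_j(W)}{16\lambda^{j+3}}\Big)\Big].$$

This limit increases strictly from $0$ to $1$ as $\lambda$ runs over $(0,\infty)$. Adding colored edges cannot increase $\rho$, so w.h.p. $\rho>j$ if and only if $(2-np)n^{1/(j+3)}\to\infty$. In particular, when $n^{-1/3}\ll2-np\ll n^{-1/4}$, the colorability given by [Sno26, Theorem 1.4] can w.h.p. be destroyed by recoloring one edge. Combining the two theorems gives a staircase.

**Corollary 1.2.** *Fix $0<\beta<1/3$ with $1/\beta\notin\mathbb Z$. If $p=2(1-n^{-\beta})/n$, then w.h.p. $\rho=\lceil1/\beta\rceil-3$.*

As the average degree falls, $\rho$ becomes logarithmic and then polynomial. We write $\mathcal O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability.

**Theorem 1.3.** *Let $p=d/n$.*

*a. If $1<d<2$ is fixed, then uniformly in $j\ge1$,*
$$\mathbb P[\rho>j]=\exp\Big(-\frac{d}{8(d-1)(2-d)^3}\cdot\frac{j^2}{n}\Big(\frac d{2-d}\Big)^j\Big)+o(1).$$
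*In particular, $\rho=\dfrac{\log n-2\log\log n}{\log(d/(2-d))}+\mathcal O_{\mathbb P}(1)$.*

*b. If $d=1+\delta$ with $\delta\to0$ and $\delta^3n\to\infty$, then $\rho=(1+o_{\mathbb P}(1))\dfrac{\log(\delta^3n)}{2\delta}$.*

Both theorems are cases of a single formula. Let $\Phi$ be the standard normal distribution function, and set
$$d=np,\qquad\epsilon=1-\frac d2,\qquad r=\frac d{2-d},\qquad \alpha_j=\Phi\big((r-1)\sqrt{j/2}\big)\,\frac{r^{j+1}}{16(r-1)\epsilon^3n}.$$

**Theorem 1.4.** *Suppose $d=d(n)<2$ and $(d-1)n^{1/3}\to\infty$. Then in $\mathcal G(n,d/n,2)$,*
$$\sup_{j\ge1}\Big|\,\mathbb P[\rho>j]-\mathbb E\big[e^{-\alpha_jQ_j(W)}\big]\Big|\to0 .$$

In Sections 2 and 4 we show that the adversary essentially has to create an alternating bicycle. The exponent in Theorem 1.1 then has a simple explanation. A bicycle has one more edge than it has vertices, which contributes a factor $1/n$ to the expected count. Each of its three lengths contributes $1/\epsilon$, and so does the position of each recolored edge.

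For fixed $j$, different bicycles can share one of the unicycles that freeze vertices. In Section 5 we show that the rescaled number of these unicycles converges to $W$. In Section 6 we show that the number of bicycles is asymptotically Poisson given $W$. Section 7 treats $j\to\infty$, where this dependence disappears, and Section 8 completes the proofs.

## 2 Characterizing Cheap Obstructions

**Definition 3.** A *pattern* is a subgraph of $K_n$ with a red/blue edge coloring, called its *target*. It is *present* in $(G,c)$ if all of its edges belong to $G$. In that case an edge is *wrong* if its color under $c$ differs from its target, and the *cost* of the pattern is its number of wrong edges.

Whenever we specify the cost of a pattern, we mean in particular that it is present. Colors in the next definition refer to the target, and $\bar\gamma$ is the color opposite to $\gamma$.

**Definition 4.**

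- A *blossom* is an odd cycle whose colors alternate at every vertex except one, its *base*.
- A *unicycle* is a blossom together with an otherwise disjoint alternating path, its *handle*. The handle leaves the base in the color that the blossom does not use there, and it may have length zero. Its far end is the *tip*. The unicycle has *type* $\gamma$ if its edges at the tip have color $\bar\gamma$.
- A *bicycle* is a unicycle of some type $\gamma$ together with an otherwise disjoint blossom that is based at the tip and has color $\gamma$ there.
- A *tricycle* is a connected pattern of minimum degree at least two, with two more edges than vertices, whose colors alternate at every vertex of degree two.

Our unicycles and bicycles are the alternating odd unicycles and proper alternating odd bicycles of [Sno26]. We call the underlying graph of a bicycle a *frame*. Each frame carries exactly two bicycles, with opposite targets.

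If a vertex has the color of an incident edge, then the other end of that edge must take the opposite color. Following this rule around a blossom and then along the handle gives the following.

**Observation 1.** A vertex coloring adapted to the target of a unicycle of type $\gamma$ gives the tip the color $\gamma$. Hence no vertex coloring is adapted to the target of a bicycle.

We need a refinement of [Sno26, Lemma 2.2], because the improper bicycles allowed by that lemma are colorable and would distort the limiting probabilities.

**Lemma 2.1.** *If $(G,c)$ is not adaptably 2-colorable, then it contains a bicycle or a tricycle of cost $0$.*

*Proof.* Form the implication digraph on the pairs $(v,\gamma)$. An edge $uv$ of color $\gamma$ gives the arcs $(u,\gamma)\to(v,\bar\gamma)$ and $(v,\gamma)\to(u,\bar\gamma)$. By the 2-SAT criterion of [APT79], some strong component contains both $(v,red)$ and $(v,blue)$.

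Take a directed path from one of these pairs to the other, and follow it until a vertex of $G$ first repeats. The edges traversed form a unicycle with tip $v$. Let $C$ be its blossom, with base $u$ and color $\gamma$ at $u$. Both $(u,\gamma)$ and $(u,\bar\gamma)$ lie on the path, and so in the same strong component. The same construction, applied to a path from $(u,\bar\gamma)$ to $(u,\gamma)$, gives a unicycle $U$ of type $\gamma$ with tip $u$. By Observation 1, $C\cup U$ is not colorable.

Traverse $U$ from $u$, first along its handle and then around its blossom. Cut this trail at every visit to $C$, and discard the pieces that are edges of $C$. Call the remaining pieces $T_1,T_2,\dots$. The first edge of $U$ has color $\bar\gamma$, so it is not in $C$, and $T_1$ begins with it. Each piece in turn adds one more edge than it adds vertices. If there are at least two pieces, then $C\cup T_1\cup T_2$ is a tricycle.

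Otherwise $C\cup U=C\cup T_1$. Suppose $T_1$ ends at a vertex of $C$ other than $u$. Then $C\cup U$ consists of three internally disjoint paths with common ends. Two of them have the same parity, so deleting an edge $e$ of the third leaves a bipartite graph. One of its two proper colorings gives a chosen end of $e$ the color opposite to $c(e)$. That coloring is adapted, a contradiction. Hence $T_1$ ends at the repeated vertex of the trail. So $T_1=U$ meets $C$ only in $u$, and $C\cup U$ is a bicycle. ∎

**Corollary 2.2.** *If there is a bicycle of cost at most $j$, then $\rho\le j$. If $\rho\le j$, then there is a bicycle or a tricycle of cost at most $j$.*

The last lemma of this section restricts how patterns can overlap. The intersection of two patterns is the graph formed by their common vertices and common edges.

**Lemma 2.3.** *Let $B$ be a present bicycle with no wrong edge at either base, and let $B'$ be a present bicycle or unicycle. Let $J$ be a component of $B\cap B'$ that contains a cycle. If $B'$ has no wrong edge in $J$, then neither does $B$.*

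*Proof.* A cycle $C\subseteq J$ is a blossom of both patterns. On $C$, the coloring $c$ equals the target of $B'$, so it fails to alternate only at the base of $B'$. It also fails to alternate at the base $u$ of $B$. So the two bases coincide, and the targets agree on $C$.

In both patterns, a trail that starts at $u$ and uses no edge of $C$ is alternating, and its first color is determined by $C$. Every edge of $J$ outside $C$ ends such a trail within $J$. So the targets agree on all of $J$. ∎

## 3 Probability Preliminaries

### 3.1 Notation

From now on $1<d<2$ and $(G,c)\sim\mathcal G(n,p,2)$, and we usually omit $c$. We put
$$q=p/2,\qquad\mu=nq=1-\epsilon .$$
Thus $r=\mu/\epsilon>1$ and $(r-1)\epsilon=d-1$. A given pattern with $\ell$ edges has cost $i$ with probability $\binom\ell iq^\ell$. We write $(n)_k$ for the falling factorial.

### 3.2 Poisson Approximation

**Lemma 3.1** ([AGG89, Theorem 1]). *Let $X=\sum_aI_a$ be a finite sum of indicators. For each $a$, let $\mathcal N(a)\ni a$ be a set of indices such that $I_a$ is independent of the family $(I_b)_{b\notin\mathcal N(a)}$. Then $|\mathbb P[X=0]-e^{-\mathbb E[X]}|\le b_1+b_2$, where*
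$$b_1=\sum_a\sum_{b\in\mathcal N(a)}\mathbb E[I_a]\mathbb E[I_b],\qquad b_2=\sum_a\sum_{b\in\mathcal N(a)\setminus\{a\}}\mathbb E[I_aI_b].$$

### 3.3 The Planting Method

Let $X=\sum_\omega\mathbf 1_{A_\omega}$. Choose $\omega$ with probability $\mathbb P[A_\omega]/\mathbb E[X]$, and then sample $G$ conditioned on $A_\omega$. We denote this *planted* law by $\mathbb P^*$. For every bounded $F$,
$$\sum_\omega\mathbb E[\mathbf 1_{A_\omega}F(\omega,G)]=\mathbb E[X]\,\mathbb E^*[F(\omega,G)].\tag{1}$$
This is the usual size-biasing identity. Its use in identifying Poisson limits is described in [BHJ92].

## 4 Counting Cheap Patterns

For a budget $j=j(n)\ge1$, define
$$h=\frac{j+1}\epsilon,\qquad\kappa=\frac{r^{j+1}}{(r-1)(j+1)},\qquad\Lambda_j=\binom{j+2}2\alpha_j .$$
Here $h$ is the scale of the length of a bicycle of cost $j$. Bernoulli's inequality gives $\kappa\ge1$. Also $\Lambda_j=\Theta(\kappa h^3/n)$, with absolute constants.

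### 4.1 First Moments

Expanding $\sum_\ell\mu^\ell(1+z)^\ell=\epsilon^{-1}(1-rz)^{-1}$ gives
$$\sum_{\ell\ge0}\binom\ell i\mu^\ell=\frac{r^i}\epsilon.\tag{2}$$
For $k\ge1$, let
$$S_k(j)=\sum_{\ell_1,\dots,\ell_k\ge0}\ \sum_{i\le j}\binom{\ell_1+\dots+\ell_k}i\mu^{\ell_1+\dots+\ell_k}=\epsilon^{-k}\sum_{i\le j}\binom{i+k-1}{k-1}r^i .$$
Since $\binom{i+k-1}{k-1}\le(i+1)^{k-1}$, we have
$$S_k(0)=\epsilon^{-k},\qquad S_k(j-t)\le\kappa h^kr^{-t}\quad(0\le t\le j).\tag{3}$$

**Lemma 4.1.** *The expected number of bicycles of cost at most $j$ is $\mathcal O(\Lambda_j)$. The expected number of tricycles of cost at most $j$ is $\mathcal O(\Lambda_j^2/\kappa)$.*

*Proof.* There are at most $2n^{\ell-1}$ bicycles with three prescribed lengths summing to $\ell$. So the first expectation is at most $2S_3(j)/n$.

Suppressing the vertices of degree two in a tricycle gives one of finitely many multigraphs, with $k\le6$ edges. The target is determined by one color for each of these edges. So the second expectation is $\mathcal O(\sum_{k\le6}S_k(j)/n^2)=\mathcal O(\kappa h^6/n^2)$. ∎

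**Lemma 4.2.** *Suppose $(d-1)^3n\to\infty$ and $\Lambda_j=\Theta(1)$. Then $j(r-1)\to\infty$, $\kappa\to\infty$ and $h^3=o(n)$. Moreover,*
$$\mathbb P[\rho>j]=\mathbb P[\text{no bicycle has cost at most }j]+o(1).$$

*Proof.* Put $\theta=(j+1)(r-1)$. Then
$$\Lambda_j=\Theta\Big(\frac{\theta^2r^{j+1}}{(d-1)^3n}\Big).\tag{4}$$
Since $r^{j+1}\le e^\theta$, we get $\theta\to\infty$. Next, $r^{j+1}\ge\binom{j+1}2(r-1)^2\ge\theta^2/4$. So $\kappa\ge\theta/4\to\infty$, and $h^3/n=\Theta(1/\kappa)\to0$. The final statement follows from Corollary 2.2 and Lemma 4.1. ∎

### 4.2 Overlapping Patterns

Let $H$ be the underlying graph of a fixed unicycle or bicycle with at most $L$ edges. For a pattern $B$ that shares a vertex with $H$, let $\tau(B)$ be the number of components of $B\cap H$ that are trees. Isolated vertices count as trees.

**Lemma 4.3.** *Suppose $L^3=o(n)$. Condition on the edges of $H$ being present with any prescribed colors, and count only patterns that share a vertex with $H$.*

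*a. If $L\ge h$, the expected number of bicycles $B\not\subseteq H$ of cost at most $j$ with $\tau(B)\ge1$ is $\mathcal O(\kappa L^6/n^2)$.*

*b. If $L\ge h$ and $0\le t\le j$, the expected number of bicycles $B\not\subseteq H$ of cost at most $j$, with $\tau(B)=0$ and at least $t$ wrong edges in $B\cap H$, is $\mathcal O(r^{-t}\kappa L^3/n)$.*

*c. If $L\ge1/\epsilon$, the expected number of unicycles $B$ of cost $0$ with $\tau(B)\ge1$ is $\mathcal O(L^5/n)$.*

*Proof.* Call the bases of $B$, and its tip if it is a unicycle, its *junctions*. Cut the edges of $B$ outside $H$ at all junctions and at all vertices of $H$. This gives $k$ paths, possibly closed, which we call *strands*. Let $a$ be the number of strand ends on $H$, and let $b\le2$ be the number of junctions outside $H$.

Put $s=k-b$. This is the number of edges of $B$ outside $H$ minus the number of vertices of $B$ outside $H$. Each component of $B\cap H$ has at most one cycle, so
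$$s=\tau(B)+1\ \text{ for a bicycle},\qquad s=\tau(B)\ \text{ for a unicycle}.$$
Counting strand ends gives
$$a+k=3s+\sum_v\big(3-\deg_B(v)\big),\tag{5}$$
where $v$ runs over the junctions outside $H$.

Fix $k$, $a$, $b$ and the strand lengths, with total $\ell$. There are at most $n^{\ell-s}$ choices for the vertices outside $H$, and at most $3^{2k}L^a$ ways to attach the strand ends. If $B$ is a unicycle with its tip in $H$, there are at most $L$ further choices for the tip.

Now mark in $H$ the strand ends, the junctions of $H$, and this tip if there is one. The marks cut $H$ into $a+\mathcal O(1)$ segments. An unmarked vertex of $H$ has both or neither of its $H$-edges in $B$. So each segment is used entirely or not at all, and there are $2^{a+\mathcal O(1)}$ ways to complete the pattern, including its target.

The pairs on the strands are unaffected by the conditioning. Summing over the lengths, the patterns with at most $j'$ wrong edges on their strands have expected number at most
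$$K^kL^an^{-s}S_k(j'),$$
where $K$ is an absolute constant. A tip in $H$ multiplies this by $L$.

For a bicycle, (5) gives $a+k\le3s$. With $j'=j-t$, the bound is at most $K^{s+2}\kappa r^{-t}(L^3/n)^s$ by (3). For a unicycle, (5) gives $a+k\le3s+2$, and $a+k=3s$ if the tip is in $H$. With $j'=0$, the bound is at most $K^{s+2}L^2(L^3/n)^s$.

Each $s$ allows $\mathcal O(1)$ triples $(k,a,b)$. Summing over $s\ge2$ gives (a), the term $s=1$ gives (b), and summing over $s\ge1$ gives (c). ∎

## 5 The Number of Unicycles

Let $N_\gamma$ be the number of unicycles of type $\gamma$ and cost $0$. By Observation 1, each of them freezes its tip. Put
$$N=N_{red}+N_{blue},\qquad Z=\epsilon^2(N_{red},N_{blue}).$$
Our aim in this section is the following limit law.

**Lemma 5.1.** *If $\epsilon\to0$ and $\epsilon^3n\to\infty$, then $Z$ converges in distribution to $(W/4,W/4)$.*

We will show that planting one unicycle increases $Z$ by an asymptotically independent amount, which comes from the trees growing out of its handle. By (1), this yields a differential equation for the Laplace transform of the limit.

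*Proof.* Summing over the length $\ell$ of the blossom and the length $m$ of the handle,
$$\mathbb E[N_\gamma]=\frac12\sum_{\ell\ge3\text{ odd}}\ \sum_{m\ge0}(n)_{\ell+m}\,q^{\ell+m}=\frac{1+o(1)}{4\epsilon^2}.$$
Here we used $(n)_k\le n^k$, with asymptotic equality for $k=\mathcal O(1/\epsilon)$. In particular $Z$ is tight.

Plant a unicycle $U$ of type $\gamma$ and cost $0$. The same sum shows that $\epsilon\ell$ is tight and that $\epsilon m$ converges in distribution to an exponential variable of mean $1$. We first condition on $U$, assuming that $\ell=\mathcal O(1/\epsilon)$ and $\epsilon m\to\xi<\infty$.

Each handle vertex $x$ is the tip of a unicycle contained in $U$. Let $\psi(x)$ be the type of that unicycle.

**Process** *Grow_Handle*$(U)$.

1. Let $D$ be the set of the $m+1$ handle vertices, all unprocessed.
2. While $D$ has an unprocessed vertex $x$:
   - For each $y\notin D\cup V(U)$, reveal whether $xy$ is an edge of color $\psi(x)$. If it is, add $y$ to $D$ and let $\psi(y)$ be the opposite color.
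   - Declare $x$ processed.

No pair is queried twice, so each query succeeds with conditional probability $q$. At the end, split $D$ into $D_{red}$ and $D_{blue}$ according to $\psi$.

*The size of $D$.* Choose an integer $n_0$ with $\epsilon^{-2}\ll n_0\ll\epsilon n$. While $|D\cup V(U)|\le n_0$, the search lies between two branching processes with $m+1$ ancestors. Their offspring laws are $\mathrm{Bin}(n',q)$ for $n'=n-n_0$ and $n'=n$. In both cases $n'q=1-(1+o(1))\epsilon$. Their total sizes have mean $\mathcal O(\epsilon^{-2})$, so w.h.p. the cutoff $n_0$ is not reached.

Let $T$ be the total progeny of one ancestor, including itself. For fixed $s>0$, write $\mathbb E[e^{-s\epsilon^2T}]=e^{-u}$. Jensen's inequality gives $0\le u=\mathcal O(\epsilon)$. Conditioning on the first generation,
$$u=s\epsilon^2-n'\log\big(1-q(1-e^{-u})\big)=s\epsilon^2+(1-\epsilon)u-\frac{u^2}2+o(\epsilon^2).$$
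Thus $u/\epsilon\to\sqrt{1+2s}-1$, and
$$\mathbb E^*\big[e^{-s\epsilon^2|D|}\mid U\big]\to e^{-\xi(\sqrt{1+2s}-1)}.\tag{6}$$
The limiting law has mean $\xi$. By Fatou's lemma and the upper branching process, $\mathbb E^*[\epsilon^2|D|\mid U]\to\xi$.

Outside the handle, every vertex of $D_{blue}$ is a child of a vertex of $D_{red}$, and vice versa. The successive numbers of children are dominated by independent $\mathrm{Bin}(n,q)$ variables, which have mean and variance at most $1$. Since $|D|=\mathcal O_{\mathbb P}(\epsilon^{-2})$, Kolmogorov's maximal inequality gives
$$|D_{red}|-|D_{blue}|=\mathcal O_{\mathbb P}(1/\epsilon).\tag{7}$$

*The rest of the graph.* Let $G'$ be the colored graph induced outside $D\cup V(U)$. None of its pairs has been examined. Extend it to $G''$ on all $n$ vertices by sampling the other pairs afresh. Then $G''\sim\mathcal G(n,p,2)$, independently of $U$ and the search.

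A vertex lies in $\mathcal O(\epsilon^{-3}/n)$ unicycles of cost $0$ in $G''$ on average. Therefore
$$\mathbb E^*[N(G'')-N(G')\mid U]=\mathcal O(\epsilon^{-5}/n)=o(\epsilon^{-2}).\tag{8}$$
Each $x\in D$ is the tip of a unicycle of cost $0$ and type $\psi(x)$ that uses the blossom of $U$. So for both colors $\gamma'$,
$$N_{\gamma'}(G)\ge|D_{\gamma'}|+N_{\gamma'}(G').\tag{9}$$

To see that (9) is nearly an equality, divide the unicycles of cost $0$ in $G$ into three classes.

- Those disjoint from $U$ have expected number at most $\mathbb E[N]$.
- Those meeting $U$ with $\tau\ge1$ have expected number $o(\epsilon^{-2})$, by Lemma 4.3(c).
- Each remaining one consists of the blossom of $U$, an initial part of its handle, and then a possibly empty path through vertices outside $U$. These have expected number at most $(m+1)/\epsilon$.

So the nonnegative differences in (9) have expectation $o(\epsilon^{-2})$. Together with (7) and (8), this gives
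$$Z(G)=Z(G'')+\tfrac12\epsilon^2|D|\,(1,1)+o_{\mathbb P}(1).$$

*The limit.* We now average over $U$. By (6),
$$\mathbb E^*\big[e^{-s\epsilon^2|D|}\big]\to\int_0^\infty e^{-\xi\sqrt{1+2s}}\,d\xi=(1+2s)^{-1/2}.$$
Let $\varphi(s_1,s_2)$ be the Laplace transform of a subsequential limit of $Z$. Apply (1) with $X=N_\gamma$ and $F=e^{-(s_1,s_2)\cdot Z}$, for each color $\gamma$. For $s_1,s_2>0$ we obtain
$$-\frac{\partial\varphi}{\partial s_1}=-\frac{\partial\varphi}{\partial s_2}=\frac{\varphi}{4\sqrt{1+s_1+s_2}}.$$
As $\varphi$ is continuous and $\varphi(0,0)=1$, we get $\varphi=\exp\big(\frac12(1-\sqrt{1+s_1+s_2})\big)$. This is the transform of $(W/4,W/4)$. ∎

## 6 The Critical Window for a Fixed Budget

Theorem 1.1 is the case $\alpha=1/(16\lambda^{j+3})$ of the following lemma.

**Lemma 6.1.** *Suppose $j\ge1$ is fixed, $(d-1)^3n\to\infty$, and $\alpha_j\to\alpha\in(0,\infty)$. Then $\mathbb P[\rho>j]\to\mathbb E[e^{-\alpha Q_j(W)}]$.*

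Let $X$ be the number of bicycles of cost at most $j$. The proof has three steps. We first find a part of a planted bicycle whose deletion lowers $X$ by one and barely changes $Z$. We then bound the total weight of all ways to put such a part back. This gives an inequality between two measures, and comparing their masses turns it into the recursion for a Poisson distribution.

By Lemma 4.2 we have $r\to\infty$. Hence $\epsilon\to0$ and $\epsilon^{-j-3}/(16n)\to\alpha$, so Lemma 5.1 applies. It suffices to find the limit of $\mathbb P[X=0]$.

### 6.1 Removing a Bicycle

For fixed $i$, the sum (2) is asymptotic to $\epsilon^{-i-1}$, and each parity of $\ell$ contributes asymptotically half. A frame has eight descriptions as an ordered pair of oriented cycles joined by a path, and it has two targets. So every ordered split of the cost $j$ among the two blossoms and the path contributes
$$(1+o(1))\cdot\frac2{8n}\cdot\frac14\,\epsilon^{-j-3}=\alpha+o(1)$$
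to $\mathbb E[X]$. Smaller costs contribute $\mathcal O(\epsilon)$. Thus
$$\mathbb E[X]\to\binom{j+2}2\alpha .\tag{10}$$

An *occurrence* $\omega$ is a bicycle $B$ together with a prescribed set of at most $j$ wrong edges. Let $A_\omega$ be the event that $B$ is present with exactly these wrong edges, so that $X=\sum_\omega\mathbf 1_{A_\omega}$. Call $\omega$ *typical* if it has exactly $j$ wrong edges, none of them at a base, and its number of edges $\ell$ satisfies $2j<\ell\le\sqrt n$.

The sums above show that under the planted law $\epsilon\ell$ is tight, $\ell\to\infty$ in probability, and w.h.p. the cost is $j$. Given $B$ and this cost, the wrong edges form a uniform $j$-subset. At most six edges meet a base, so w.h.p. $\omega$ is typical.

**Definition 5.** Let $\omega$ be typical, and delete its wrong edges from $B$. The *rooted part* $R_\omega$ is the union of the remaining components that contain a cycle. The *free part* $P_\omega$ is the set of edges of $B$ outside $R_\omega$.

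**Lemma 6.2.** *The variables $X$ are uniformly integrable. Under the planted law, w.h.p. $X(G-P_\omega)=X(G)-1$, and $Z(G-P_\omega)=Z(G)+o_{\mathbb P}(1)$.*

*Proof.* By tightness, we may condition on a typical $\omega$ with $\ell\le L=Kh$, where $K\ge1$ is an arbitrary constant. Apply Lemma 4.3 with $H=B$, noting that $\kappa L^3/n=\mathcal O(1)$.

The only other bicycle contained in $H$ has the opposite target, and its cost is $\ell-j>j$. The bicycles disjoint from $H$ contribute at most $\mathbb E[X]$ to the conditional mean of $X$. By parts (a) and (b), the rest contribute $\mathcal O(1)$. So $X$ is tight under $\mathbb P^*$. Since $\mathbb E[X\mathbf 1_{X>M}]=\mathbb E[X]\,\mathbb P^*[X>M]$, uniform integrability follows.

Let $B'\not\subseteq H$ be a bicycle of cost at most $j$ that uses an edge of $P_\omega$. If $\tau(B')=0$ and $B'$ had no wrong edge in $B'\cap H$, then Lemma 2.3 would give $B'\cap H\subseteq R_\omega$, which is impossible. By (a), and by (b) with $t=1$, the expected number of such $B'$ is therefore $\mathcal O(1/\kappa+1/r)=o(1)$.

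For the same reason, a unicycle of cost $0$ that uses an edge of $P_\omega$ has $\tau\ge1$. By (c), the expected number of these is $\mathcal O(\epsilon^{-5}/n)=o(\epsilon^{-2})$. ∎

### 6.2 Restoring a Bicycle

Define
$$Y=\sum_{\omega\text{ typical}}q^{|P_\omega|}\,\mathbf 1[R_\omega\text{ is present with cost }0].$$

**Lemma 6.3.** *There is a polynomial $\Psi$ with $\Psi(w/4,w/4)=Q_j(w)$ such that $Y\le(\alpha+o(1))\Psi(Z)$, where the $o(1)$ is deterministic.*

*Proof.* Put $W_n=2\epsilon^2N$. We split the sum according to where the wrong edges lie.

**Case 1:** *both blossoms have a wrong edge.* Here $R_\omega$ is empty. There are $\binom j2$ such splits of the cost, so the contribution is at most $(\alpha+o(1))\binom j2$.

**Case 2:** *the path and exactly one blossom have a wrong edge.* Here $R_\omega$ is one of the $N$ unicycles of cost $0$. The free part is a path from its tip that begins with a wrong edge, followed by a blossom. The target of the free part is determined by $R_\omega$. Dividing by $2$ for the orientation of the blossom, the contribution is at most
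$$\frac N{2n}\sum_{i=1}^{j-1}\Big(\sum_{m\ge1}\binom{m-1}{i-1}\mu^m\Big)\Big(\sum_{\ell\text{ odd}}\binom\ell{j-i}\mu^\ell\Big)=(1+o(1))\frac{(j-1)N}{4n\epsilon^{j+1}}.$$
This equals $(\alpha+o(1))\,2(j-1)W_n$.

**Case 3:** *all wrong edges lie on the path, or all lie on one blossom.* Here $P_\omega$ is a path whose first and last edges are wrong. The rooted part is the union of two unicycles of cost $0$ whose tips are the ends of $P_\omega$. (If the wrong edges lie on a blossom, these unicycles coincide up to its base and then enter it in opposite directions.) Their types determine the parity of $|P_\omega|$, and together with its length they determine its target.

For $j\ge2$, the contribution is at most
$$\frac{N^2}{2n}\max_{\sigma\in\{0,1\}}\sum_{\substack{m\ge2\\ m\equiv\sigma\ (\mathrm{mod}\ 2)}}\binom{m-2}{j-2}\mu^m=(1+o(1))\frac{N^2}{4n\epsilon^{j-1}}=(\alpha+o(1))W_n^2 .$$
For $j=1$, the free part is a single edge and the two types are equal. The contribution is then at most $q(N_{red}^2+N_{blue}^2)/2$.

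So we may take $\Psi(z_1,z_2)=Q_j(2z_1+2z_2)$ for $j\ge2$, and $\Psi(z_1,z_2)=8(z_1^2+z_2^2)$ for $j=1$. ∎

### 6.3 The Limiting Probability

*Proof of Lemma 6.1.* Let $f\ge0$ be continuous with compact support on $\mathbb Z_{\ge0}\times[0,\infty)^2$, and set $f(-1,\cdot)=0$. By (1) and Lemma 6.2,
$$\mathbb E[Xf(X-1,Z)]=\sum_{\omega\text{ typical}}\mathbb E\big[\mathbf 1_{A_\omega}f\big(X(G-P_\omega),Z(G-P_\omega)\big)\big]+o(1).$$

For a fixed $\omega$, the graph $G-P_\omega$ is independent of the pairs in $P_\omega$. These pairs have the states required by $A_\omega$ with probability $q^{|P_\omega|}$. Moreover, $G-P_\omega$ is distributed as $G$ conditioned on these pairs being non-edges, an event of probability at least $(1-p)^{\sqrt n}=1-o(1)$. Hence
$$\mathbb E[Xf(X-1,Z)]\le(1+o(1))\,\mathbb E[Yf(X,Z)]+o(1).$$

Pass to a subsequence on which $(X,Z)$ converges in distribution to $(X_\infty,Z_\infty)$. By Lemma 5.1 we may write $Z_\infty=(W/4,W/4)$. Lemma 6.3 gives
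$$\mathbb E[X_\infty f(X_\infty-1,Z_\infty)]\le\mathbb E[\alpha Q_j(W)f(X_\infty,Z_\infty)].$$
As $f$ is arbitrary, this is an inequality between two measures. The left one has mass $\mathbb E[X_\infty]=\binom{j+2}2\alpha$, by (10) and uniform integrability. The right one has mass $\alpha\,\mathbb E[Q_j(W)]$, which is the same number. So the measures are equal. That is, almost surely, for all $k\ge0$,
$$(k+1)\,\mathbb P[X_\infty=k+1\mid W]=\alpha Q_j(W)\,\mathbb P[X_\infty=k\mid W].$$
Given $W$, the variable $X_\infty$ is therefore Poisson with mean $\alpha Q_j(W)$. This holds for every subsequential limit, so $\mathbb P[X=0]\to\mathbb E[e^{-\alpha Q_j(W)}]$. ∎

## 7 A Growing Budget

When $j\to\infty$, both blossoms of a typical bicycle have many wrong edges, and sharing a blossom becomes unlikely.

**Lemma 7.1.** *Suppose $j\to\infty$, $(d-1)^3n\to\infty$, and $\Lambda_j\to\Lambda\in(0,\infty)$. Then $\mathbb P[\rho>j]\to e^{-\Lambda}$.*

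For $d$ close to $1$, both targets of a frame may have cost at most $j$, so here we count frames. This is the source of the factor $\Phi$ in $\alpha_j$. Call a frame *cheap* if at least one of its two targets has cost at most $j$. The following calculation is carried out in Appendix A.

**Lemma 7.2.** *Under the assumptions of Lemma 7.1, the expected number of cheap frames tends to $\Lambda$. The expected number of those with more than $2h$ edges tends to $0$.*

By Lemma 4.2, and since $j\to\infty$, we have $j(1-1/r)\to\infty$. Put $t=\lceil\sqrt{j/(1-1/r)}\,\rceil$. Since $\log r\ge1-1/r$,
$$t=o(j)\qquad\text{and}\qquad r^t\to\infty.\tag{11}$$

*Proof of Lemma 7.1.* For a frame $B$ with at most $2h$ edges, let $I_B$ indicate that some target of $B$ has cost at most $j$, with at least $t$ wrong edges on each blossom. Let $X'=\sum_BI_B$.

By (2), the bicycles of cost at most $j$ that have a blossom of cost less than $t$ have expected number
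$$\mathcal O\Big(\frac{t(j+1)}{\epsilon^3n}\sum_{i\le j}r^i\Big)=\mathcal O(t\Lambda_j/j)=o(1).$$
With Lemma 7.2, this shows that $\mathbb E[X']\to\Lambda$ and that w.h.p. $X'$ counts every cheap frame.

Apply Lemma 3.1, taking two frames to be neighbors when they share a vertex. A uniformly relabeled frame with at most $2h$ vertices meets a fixed one with probability at most $4h^2/n$. By symmetry,
$$b_1\le\mathbb E[X']^2\cdot4h^2/n=o(1).$$

To bound $b_2$, condition on any coloring of $B$ for which $I_B=1$, and use Lemma 4.3 with $H=B$ and $L=2h$. No other frame is contained in $B$. If a neighbor $B'$ has $\tau(B')=0$, then $B'\cap B$ contains a blossom of $B'$. When $I_{B'}=1$, that blossom has at least $t$ wrong edges for a target of cost at most $j$. Parts (a) and (b) now give
$$b_2\le\mathbb E[X']\cdot\mathcal O(1/\kappa+r^{-t})=o(1).$$
So $\mathbb P[X'=0]\to e^{-\Lambda}$, and Lemma 4.2 finishes the proof. ∎

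## 8 Between the Two Thresholds

*Proof of Theorem 1.4.* Take any sequence $j=j(n)\ge1$. By passing to subsequences, we may assume that $\Lambda_j\to\Lambda\in[0,\infty]$, and that $j$ is constant or tends to infinity.

**Case** $\Lambda=0$. By Corollary 2.2 and Lemma 4.1, $\mathbb P[\rho>j]\to1$. Also $1-\mathbb E[e^{-\alpha_jQ_j(W)}]\le\Lambda_j\to0$.

**Case** $0<\Lambda<\infty$. If $j$ is constant, use Lemma 6.1. Otherwise $\alpha_jQ_j(W)\to\Lambda$ almost surely, and we use Lemma 7.1.

**Case** $\Lambda=\infty$. For all $j\ge1$ and $w>0$,
$$Q_j(w)\ge\frac16\binom{j+2}2\min(w^2,1).\tag{12}$$
So $\mathbb E[e^{-\alpha_jQ_j(W)}]\to0$, and it remains to show that $\mathbb P[\rho>j]\to0$. Lowering $d$ or $j$ can only increase this probability.

Fix $A>0$, and lower $d$ continuously until either $\Lambda_j=A$ or $d\le3/2$. In the second event $r\le3$, so $\Lambda_1\to0$ and $\Lambda_{i+1}\le12\Lambda_i$ for all $i\ge1$. We can then lower $j$ until $A\le\Lambda_j\le12A$. In both events the new parameters satisfy the assumptions of the theorem. By the previous case and (12), the original parameters satisfy
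$$\limsup_{n\to\infty}\mathbb P[\rho>j]\le\mathbb E\big[e^{-A\min(W^2,1)/6}\big].$$
The right side tends to $0$ as $A\to\infty$. ∎

*Proof of Theorem 1.3.* For (a), both sides of the formula tend to $1$ when $j$ is bounded. When $j\to\infty$, the factor $\Phi$ tends to $1$, and $Q_j(W)\sim j^2/2$ almost surely. The formula then follows from Theorem 1.4 and the identity
$$\frac{r}{32(r-1)\epsilon^3}=\frac d{8(d-1)(2-d)^3}.$$
If $j=(\log n-2\log\log n)/\log r+y$ with $y$ bounded, then $j^2r^j/n\sim r^y/\log^2r$. This gives the $\mathcal O_{\mathbb P}(1)$ statement.

For (b), we have $\log r\sim r-1\sim2\delta$. Fix $0<\eta<1$ and take $j=\lfloor(1\pm\eta)\log(\delta^3n)/(2\delta)\rfloor$. By (4), $\Lambda_j=(\delta^3n)^{\pm\eta+o(1)}$. The cases $\Lambda=\infty$ and $\Lambda=0$ above complete the proof. ∎

## A The Expected Number of Cheap Frames

*Proof of Lemma 7.2.* Let $g(\ell)$ count the ordered pairs of odd integers $\ell_1,\ell_2\ge3$ with $\ell_1+\ell_2\le\ell$. Then $g(\ell)\le\ell^2$ and $g(\ell)\sim\ell^2/8$. There are $g(\ell)(n)_{\ell-1}/8$ frames with $\ell$ edges.

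Let $M_i$ be the number of trials strictly before the $(i+1)$st success, in independent trials with success probability $\epsilon$. Then
$$\mathbb P[M_i=\ell]=\binom\ell i\epsilon^{i+1}\mu^{\ell-i},\qquad\mathbb E[M_i]=\frac{i+1}\epsilon-1,\qquad\mathrm{Var}[M_i]=\frac{(i+1)\mu}{\epsilon^2}.$$
The expected number of bicycles with $\ell$ edges and cost $i$ is
$$w(\ell,i)=\frac{g(\ell)(n)_{\ell-1}}4\binom\ell iq^\ell=\frac{r^i}{4\epsilon n}\,g(\ell)\,\frac{(n)_{\ell-1}}{n^{\ell-1}}\,\mathbb P[M_i=\ell].$$

Take $t$ as in (11). Since $\mathbb E[M_i^2]\le2h^2$ for all $i\le j$, the costs $i<j-t$ contribute $\mathcal O(r^{-t}\Lambda_j)=o(1)$ in total. Uniformly for $j-t\le i\le j$, we have $M_i/h\to1$ in $L^2$. Also $h^2=o(n)$ by Lemma 4.2. So, uniformly over these $i$ and over all sets $\mathcal L$ of lengths,
$$\sum_{\ell\in\mathcal L}w(\ell,i)=\frac{h^2r^i}{32\epsilon n}\big(\mathbb P[M_i\in\mathcal L]+o(1)\big).\tag{13}$$
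The prefactors in (13) sum to $\mathcal O(\Lambda_j)$. Taking $\mathcal L=\{\ell>2h\}$ proves the second statement.

The two targets of a present frame have costs $i$ and $\ell-i$. To count each cheap frame once, we give $w(\ell,i)$ weight $1$ when $\ell>2i$, weight $1/2$ when $\ell=2i$, and weight $0$ otherwise. The variable $M_i-2i$ has mean $i(r-1)+r$ and variance $(i+1)r(r+1)$. We claim that, uniformly for $j-t\le i\le j$,
$$\mathbb P[M_i>2i]=\Phi\big((r-1)\sqrt{j/2}\big)+o(1),\qquad\mathbb P[M_i=2i]=o(1).$$
It suffices to check this along subsequences. If $r$ stays bounded away from $1$, then Chebyshev's inequality gives $\mathbb P[M_i>2i]\to1$, and the $\Phi$ term also tends to $1$. If $r\to1$, then $M_i+1$ is a sum of $i+1$ independent geometric variables with parameter tending to $1/2$. The claim then follows from the Berry–Esseen theorem, since $i\sim j$.

Summing (13) over $j-t\le i\le j$, the expected number of cheap frames is
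$$(1+o(1))\,\Phi\big((r-1)\sqrt{j/2}\big)\,\frac{h^2r^{j+1}}{32\epsilon n(r-1)}+o(1)=\Lambda_j+o(1).\qquad∎$$
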